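# Tolerant Testing of Product Distributions: A Geometric Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the sample complexity of tolerant testing for all closed coordinatewise properties of $n$-dimensional product distributions over a fixed finite alphabet. Such a property requires every marginal, or every tuple of corresponding marginals of a fixed number of distributions, to lie in a closed set $\Pi$. The task is to distinguish Hellinger distance at most $\epsilon/3$ from the property from distance more than $\epsilon$.

The answer is governed by the *square-root lift* $M=\{x:(x_j^2)_j\in\Pi\}$. For fixed $\epsilon$, we show that $O(n/\log n)$ samples always suffice, and that $o(n/\log n)$ suffice if and only if $M$ is asymptotically flat. For each $1<s<2$, we show that $O(n^{1/s}/\log n)$ samples suffice if and only if $M$ is a $C^{1,s-1}$ manifold without boundary. These equivalences assume no regularity of $\Pi$: the manifold structure is extracted from the tester. For semialgebraic $\Pi$, the possible complexities are exactly $O(1)$, $\Theta(\sqrt n)$, and $\Theta(n^\alpha/\log n)$ with rational $\alpha\in(1/2,1]$.

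## 1 Introduction

This paper determines which coordinatewise hypotheses about product distributions can be tested tolerantly with far fewer samples than learning requires.

Over a fixed alphabet, learning an $n$-dimensional product distribution to distance $\epsilon$ takes $\Theta(n/\epsilon^2)$ samples. Exact hypotheses can be much cheaper to test. For constant $\epsilon$, identity to a known product takes $\Theta(\sqrt n)$ samples, and closeness of two unknown products takes $\Theta(n^{3/4})$ [CDKS17, DP17].

A *tolerant* tester must also accept inputs that nearly satisfy the hypothesis. Bhattacharyya, Gayen, Kandasamy and Vinodchandran [BGKV21] tabulated the cost of tolerance for identity and closeness under several distances. With Hellinger tolerance, they placed both problems between $\Omega(n/\log n)$ and $O(n)$. Yet tolerant identity to a reference whose marginals are bounded away from zero costs only $O(\sqrt n)$ [CDKS17].

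These results leave open what makes tolerance expensive. They also say nothing about other hypotheses, such as prescribed means, stochastic domination, or independence within pairs. We give one criterion that covers all of these.

### 1.1 Our Contributions

We receive samples from $k$ unknown product distributions on $\Sigma^n$, where $k$ and $\Sigma$ are fixed. A *constraint* is a nonempty closed set $\Pi$ of $k$-tuples of distributions on $\Sigma$. The hypothesis is that the tuple of $i$-th marginals lies in $\Pi$ for every $i$. Our theorems also allow a different constraint in each coordinate, which is needed to express identity testing.

The lift of $\Pi$ consists of the entrywise square roots of its points, *taken with all possible signs*.

#### A classification of all closed constraints

- For fixed $\epsilon$ and $1<s<2$, tolerant testing takes $O(n^{1/s}/\log n)$ samples if and only if the lift is a $C^{1,s-1}$ manifold.
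- Every constraint can be tested with $O(n/(\epsilon^2\log n))$ samples. For fixed $\epsilon$, this improves to $o(n/\log n)$ if and only if the lift is asymptotically flat.
- A $C^{1,1}$ lift gives $O(\sqrt n/\epsilon^2)$ samples. This is optimal unless $\Pi$ only restricts supports, in the sense of being a disjoint union of faces.

For semialgebraic constraints we obtain the tight bounds in Table 1.

**Table 1.** Hellinger-tolerant testing of a fixed semialgebraic constraint, for large $n$. In the last three rows, $\Pi$ is not a disjoint union of faces.

| Geometry | Samples | Examples |
|---|---|---|
| $\Pi$ is a disjoint union of faces | $O(1/\epsilon^2)$ | each coordinate is deterministic |
| lift is a $C^{1,1}$ manifold | $\Theta(\sqrt n/\epsilon^2)$ | uniformity; Bernoulli means with $p_i=q_i+0.1$ |
| lift is $C^{1,s-1}$ and no smoother, $1<s<2$ | $\Theta(n^{1/s}/\log n)$ for fixed $\epsilon$ | $q_i=\frac14+\lvert p_i-\frac12\rvert^s$, $s$ rational |
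| lift is not a $C^1$ manifold | $\Theta(n/(\epsilon^2\log n))$ | closeness; $p_i\le q_i$; independence within pairs |

#### Consequences

The signs in the lift explain the known hardness results. For Bernoulli closeness, the equation $p=q$ lifts to $x=\pm y$, which is a crossing at the origin. For identity, the two lifts $\pm\sqrt q$ of a reference collide as $q\to0$.

The criterion also separates problems that look alike. On the alphabet $\{-1,0,1\}$ and for fixed $\epsilon$, tolerantly testing that every coordinate has mean $0.1$ takes $\Theta(\sqrt n)$ samples. Testing that every coordinate has mean $0$ takes $\Theta(n/\log n)$. More generally, a system of linear equations with a strictly positive solution is cheap to test exactly when it is nondegenerate in the sense of linear programming.

The classification also holds in total variation for suitably separated constant thresholds. It holds with KL or $\chi^2$ tolerance for constraints bounded away from zero.

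#### Techniques and scope

Our tester converts symbol counts into Gaussian observations of $\sqrt{P_i}$, up to signs. It then applies a deconvolution kernel to the nearest-point map of the lift.

The converse is the main step. Duality turns any $m$-sample tester into an analytic function comparable, up to a small additive error, to the squared distance from the lift. A harmonic measure estimate controls this function at scale $1/\sqrt{m\log n}$. Its gradient then forces the lift to become flatter at smaller scales, and iteration gives the exact Hölder class.

We study sample complexity only, and our constants depend on $k$ and $|\Sigma|$. We do not classify non-tolerant testing, or $\chi^2$-tolerant testing near the boundary of the simplex. The $\chi^2$-tolerant identity tester of [BGKV21] shows that the latter obeys a different criterion.

### 1.2 Related Work

The closest work is [BGKV21], together with [CDKS17] and the learning-based distance estimators of [BGMV20]. For unstructured distributions, the cost of tolerance is studied in [VV11, JHW18, DKW18, CJKL22]. Kania et al. [KMWB25] treat neighborhoods of a single hypothesis in Gaussian and density models.

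Blanchard, Carpentier and Gutzeit [BCG18] study non-tolerant testing of convex sets in the Gaussian sequence model. They show that an orthant is nearly as hard as estimation and that rounding its boundary helps. They ask for a local notion of smoothness that determines the rate. Our results give such a notion in a different setting: tolerant testing of Cartesian powers of arbitrary closed sets. In fixed dimension, singularities are known to change the limit laws of likelihood ratio tests [Drt09].

We use several existing ideas.

- The logarithmic gain from approximating nonsmooth functionals appears in [LNS99, CL11, VV11].
- Our kernel is a deconvolution kernel in the sense of [SC90].
- The duality in Lemma 4.1 follows the approach of Polyanskiy and Wu [PW19], who also combine it with complex analysis.
- Our measure of flatness is a version of Reifenberg's [Rei60]. Its relation to Hölder manifolds is known [DKT01].
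- Iterated improvement of flatness is a standard method in regularity theory.
- The lifts of linear systems are intersections of quadrics familiar from toric topology [BP15].

## 2 Preliminaries and Formal Statements of Results

Let $L=k|\Sigma|$, and let $\Delta\subset\mathbb R^L$ be the set of $k$-tuples of distributions on $\Sigma$. A vector $x\in\mathbb R^L$ has $k$ blocks $x^1,\dots,x^k$. We identify $p\in\Delta$ with the product of its blocks. The unknown input is $P=\prod_{i=1}^nP_i$ with $P_i\in\Delta$. We write $|\cdot|$ for the Euclidean norm and use $d_{\rm H}^2(P,Q)=1-\sum\sqrt{PQ}$.

Let $\mathcal C$ be a nonempty family of constraints. Given $\Pi_1,\dots,\Pi_n\in\mathcal C$, put
$$D(P)=\min\Big\{\sqrt2\,d_{\rm H}\Big(P,\prod_iQ_i\Big):Q_i\in\Pi_i\Big\}.$$
Fix $\kappa\ge3$, and let $0<\epsilon\le1$. Define $m_{\mathcal C}(n,\epsilon)$ as the least number of samples that suffices, for every choice of the $\Pi_i$, to distinguish $D(P)\le\epsilon/\kappa$ from $D(P)>\epsilon$ with probability $2/3$. Throughout, $\delta=\epsilon/\sqrt n$.

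The **lift** of $\Pi$ is
$$M=\{x\in\mathbb R^L:(x_1^2,\dots,x_L^2)\in\Pi\},$$
and we write $d(x)=\operatorname{dist}(x,M)$. By symmetry, $d(\sqrt p)=\min_{q\in\Pi}|\sqrt p-\sqrt q|$ for $p\in\Delta$.

Let $d_i$ be the distance from $\sqrt{P_i}$ to the lift of $\Pi_i$, and put $S=\sum_id_i^2$. Since $1-d_{\rm H}^2$ is multiplicative over products,
$$2(1-e^{-S/2})\le D(P)^2\le S.\tag{1}$$
Thus yes-instances have $S\le2\epsilon^2/17$, and no-instances have $S>\epsilon^2$. Conversely, $S\le\epsilon^2/\kappa^2$ implies a yes-instance, and $S\ge2\epsilon^2$ implies a no-instance.

**Definition 2.1 (Flatness).** For $z\in M$ and a linear subspace $V\subseteq\mathbb R^L$, put
$$w(z,r,V)=\sup_{|u|\le r}\big|d(z+u)-\operatorname{dist}(u,V)\big|,\qquad w(r)=\sup_{\Pi\in\mathcal C}\ \sup_{z\in M}\ \min_V\,w(z,r,V).$$
The function $w$ is nondecreasing, and $w(r)\le r$. As $r\to0$, we call $\mathcal C$

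- *$s$-smooth* if $w(r)=O(r^s)$;
- *asymptotically flat* if $w(r)=o(r)$;
- *singular* if $\liminf w(r)/r>0$.

We call $\mathcal C$ *trivial* if each member is a union of pairwise disjoint faces of the polytope $\Delta$.

A *manifold* will mean a finite disjoint union of compact embedded submanifolds without boundary, possibly of different dimensions. We write $\operatorname{pr}_V$ and $\operatorname{pr}_V^\perp$ for the orthogonal projections onto $V$ and $V^\perp$. The following facts are proved in Appendix A.

**Lemma 2.2.** Let $1<s\le2$.

(a) Suppose $w(r)\le\Lambda r^s$ for all $r\ge\rho$. Then for each $z\in M$ there is a subspace $V$ such that, for all $u$,
$$\big|d(z+u)-\operatorname{dist}(u,V)\big|\le C_s\Lambda(\rho+|u|)^s.$$

(b) If $w(r)\le\Lambda r^s$ for all $r>0$, there are subspaces $V_z$ satisfying (a) with $\rho=0$. Moreover, $\|\operatorname{pr}_{V_z}-\operatorname{pr}_{V_{z'}}\|\le C_s\Lambda|z-z'|^{s-1}$.

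(c) A single constraint is $s$-smooth if and only if its lift is a $C^{1,s-1}$ manifold. If its lift is a $C^1$ manifold, it is asymptotically flat.

### 2.1 Formal Statements of Main Results

Implicit constants may depend on $k,\Sigma,\kappa$ and $\mathcal C$. They depend on $\epsilon$ only when $\epsilon$ is declared fixed.

**Theorem 2.3 (Classification).** Let $\mathcal C$ be any family of constraints, and fix $\epsilon$. As $n\to\infty$:

1. $m_{\mathcal C}(n,\epsilon)=o(n/\log n)$ if and only if $\mathcal C$ is asymptotically flat.
2. For $1<s<2$, $m_{\mathcal C}(n,\epsilon)=O(n^{1/s}/\log n)$ if and only if $\mathcal C$ is $s$-smooth.
3. If $\mathcal C$ is not trivial, then
$$\limsup_{n\to\infty}\frac{\log m_{\mathcal C}(n,\epsilon)}{\log n}=\frac1{s^*},\qquad s^*=\sup\{s\in[1,2]:\mathcal C\text{ is }s\text{-smooth}\}.$$

The next two theorems are uniform in $\epsilon$.

**Theorem 2.4 (Upper bounds).** Let $\mathcal C$ be $s$-smooth with $1\le s\le2$. Put $A=(n/\epsilon^2)^{1/s}$ and $B=\sqrt n/\epsilon^2$. Then
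$$m_{\mathcal C}(n,\epsilon)=O\Big(B+\frac{A}{\log(2+A/B)}\Big).$$
In particular, $O(n/(\epsilon^2\log 2n))$ samples suffice for every family, and $O(\sqrt n/\epsilon^2)$ suffice for $2$-smooth families. For trivial families, $O(1/\epsilon^2)$ suffice.

**Theorem 2.5 (Lower bounds).** For all sufficiently large $n$ and all $\epsilon\in(0,1]$, a singular family requires $\Omega(n/(\epsilon^2\log n))$ samples. Every nontrivial family requires $\Omega(\sqrt n/\epsilon^2)$ samples.

A family is *semialgebraic* if its members are the fibers of one semialgebraic set.

**Theorem 2.6 (Semialgebraic constraints).** Let $\mathcal C$ be semialgebraic and nontrivial. For large $n$, exactly one of the following holds.

1. $\mathcal C$ is singular, and $m_{\mathcal C}=\Theta(n/(\epsilon^2\log n))$.
2. $w(r)=\Theta(r^s)$ for a rational $s\in(1,2)$, and $m_{\mathcal C}=\Theta(n^{1/s}/\log n)$ for fixed $\epsilon$.
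3. $\mathcal C$ is $2$-smooth, and $m_{\mathcal C}=\Theta(\sqrt n/\epsilon^2)$.

Every case and every such $s$ occurs. For a single constraint, case 1 holds exactly when the lift is not a $C^1$ manifold.

**Theorem 2.7 (Linear constraints).** Let $\Pi=\{p\ge0:Ep=b\}\subsetneq\Delta$ contain a strictly positive point, where $E$ has full row rank. Suppose that for every $p\in\Pi$, the columns of $E$ indexed by the support of $p$ have full row rank. Then the complexity for large $n$ is $\Theta(\sqrt n/\epsilon^2)$. Otherwise it is $\Theta(n/(\epsilon^2\log n))$.

Section 5.3 treats other distances. Below, $c$ and $C$ denote positive constants that may change from line to line.

## 3 Tolerant Testers

### 3.1 From Counts to Gaussian Observations

Use an independent $\operatorname{Poi}(m)$ number of draws from each block of each coordinate. For a coordinate with marginal $p$, the counts $N_j\sim\operatorname{Poi}(mp_j)$ are independent. Put $x=\sqrt p$ and $\sigma^2=1/m$.

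A $\chi^2$ variable with $1+2N_j$ degrees of freedom has the law of $(\sqrt{2mp_j}+Z)^2$, where $Z$ is standard normal. This is the classical Poisson mixture formula for the noncentral $\chi^2$ law. We can therefore generate the vector $\bar Y$ of absolute values of $Y\sim N(x,\sigma^2I/2)$.

Draw an independent $Z'\sim N(0,\sigma^2I/2)$. The vectors $Y^\pm=Y\pm Z'$ are independent and have law $N(x,\sigma^2I)$. Write $\bar Y=UY$, where $U$ is a diagonal sign matrix. Then
$$\bar Y\pm Z'=U(Y\pm UZ'),$$
and $UZ'$ is Gaussian and independent of $Y$. Hence **we can simulate any statistic of $(Y^+,Y^-)$ that is invariant under simultaneous sign changes.**

### 3.2 The Tester

We use one of two functions $F$, both satisfying $|F|=d$. The *scalar field* is $F=d$. The *vector field* is $F(y)=y-\pi(y)$, where $\pi(y)$ is a nearest point of $M$. Choose $\pi$ measurably on the positive orthant and extend it by reflections. Then the vector field commutes with sign changes almost everywhere.

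Fix a real radial Schwartz function $K$ with $\int K=1$ and with $\widehat K$ supported in the unit ball. Convolution with $K$ reproduces affine functions. Put $K_\rho(y)=\rho^{-L}K(y/\rho)$ and $F_\rho=F*K_\rho$.

**Proposition 3.1.** There are constants $C_0,C_1$ with the following property. Let $\lambda\ge1$, $\rho=(\lambda m)^{-1/2}$ and $\tau=C_1\sqrt{\ln(2n)/m}$. Suppose that $m\ge C_0e^{4\lambda}\sqrt n/\epsilon^2$, and that for each constraint,
$$\big||F_\rho(x)|-d(x)\big|\le\frac{d(x)+\delta}{100}\qquad\text{whenever }d(x)\le2\tau.\tag{2}$$
Then $O(m)$ samples give an estimate with $|\widehat S-S|\le0.1(S+\epsilon^2)$, with probability at least $0.9$.

By (1), comparing $\widehat S$ with $\epsilon^2/2$ solves the testing problem.

*Proof.* Let $\widetilde K$ have Fourier transform $\widehat K(\rho\xi)e^{\sigma^2|\xi|^2/2}$, and put $\Phi=F*\widetilde K$. Convolving $\widetilde K$ with the density of $N(0,\sigma^2I)$ gives $K_\rho$. Hence $\mathbb E\,\Phi(Y^\pm)=F_\rho(x)$.

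Every derivative of fixed order of $\widehat K(\xi)e^{\lambda|\xi|^2/2}$ is $O(e^\lambda)$. Since $\sigma^2/\rho^2=\lambda$, it follows that
$$\int|\widetilde K(y)|(1+|y|/\rho)\,dy\le Ce^\lambda,\qquad|\Phi(y)|\le Ce^\lambda(d(y)+\rho).$$
The statistic $T=\langle\Phi(Y^+),\Phi(Y^-)\rangle$ is invariant under simultaneous sign changes. As $\rho\le\sigma$, it satisfies
$$\mathbb ET=|F_\rho(x)|^2,\qquad\mathbb ET^2\le Ce^{4\lambda}(d(x)^4+\sigma^4).\tag{3}$$

The algorithm uses two independent batches.

1. From the first batch, compute $\hat d_i=d(\bar Y_i)$ in each coordinate.
2. If $\hat d_i>\tau$, let coordinate $i$ contribute $\hat d_i^2$.
3. Otherwise, let it contribute the statistic $T_i$ computed from the second batch.
4. Output the sum $\widehat S$ of the contributions.

For large $C_0$, all the Poisson sample sizes are at most $2m$ with probability $0.99$. For large $C_1$, all $|\hat d_i-d_i|\le\tau/100$ with probability $0.99$. Fix a first batch satisfying the latter event.

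A coordinate in step 2 has error at most $0.03d_i^2$. A coordinate in step 3 has $d_i\le2\tau$, so (2) bounds its bias by $0.06(d_i^2+\delta^2)$. The total bias is therefore at most $0.06(S+\epsilon^2)$. By (3), the variance is at most
$$Ce^{4\lambda}(\tau^2S+n\sigma^4)\le\frac C{C_0}(S+\epsilon^2)^2.$$
Chebyshev's inequality completes the proof. ∎

### 3.3 Bounding the Bias

**Lemma 3.2.** Let $e(x)=\big||F_\rho(x)|-d(x)\big|$. The following bounds are uniform over $\mathcal C$.

(a) For the scalar field, $e(x)\le C\rho$.

(b) For the vector field and an $s$-smooth family with $1<s\le2$, $e(x)\le C(d(x)+\rho)^s$.

(c) For the vector field and an asymptotically flat family, $e(x)=o(d(x)+\rho)$ as $d(x)+\rho\to0$.

*Proof.* Part (a) holds because $d$ is $1$-Lipschitz. For the other parts, let $z$ be a nearest point to $x$.

(b) Given $y$, let $z'=\pi(y)$. For $0<t\le1$ we have $d(z'+t(y-z'))=t|y-z'|$. Letting $t\to0$ in Lemma 2.2(b) shows that $y-z'\perp V_{z'}$. Also $|y-z'|\le|y-z|$ and $|z'-z|\le2|y-z|$. Therefore
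$$|F(y)-\operatorname{pr}_{V_z}^\perp(y-z)|\le|\operatorname{pr}_{V_z}(y-z')|+|\operatorname{pr}^\perp_{V_z}(z'-z)|\le C|y-z|^s.$$
Integrate against $K_\rho(x-y)$. Since $x-z\perp V_z$, we get $|F_\rho(x)-(x-z)|\le C(d(x)+\rho)^s$.

(c) Fix $J\ge2$. Put $a=d(x)+\rho$, $r=Ja$ and $\omega=w(2r)$. Choose $V$ with $w(z,2r,V)\le\omega$. For $|y-z|\le r$ and $z'=\pi(y)$,
$$\operatorname{dist}(z'-z,V)\le\omega,\qquad|y-z'|\le\operatorname{dist}(y-z,V)+\omega.$$
Pythagoras' theorem gives $|\operatorname{pr}_V(y-z')|^2\le4r\omega+4\omega^2$. Hence $|F(y)-\operatorname{pr}_V^\perp(y-z)|\le C\sqrt{r\omega}$ on this ball.

Outside the ball, the same difference is at most $2|y-z|$. This contributes at most $Ca/J$ to the convolution. Finally, $|\operatorname{pr}_V^\perp(x-z)|$ is within $\omega$ of $d(x)$. Thus
$$e(x)\le C\big(\sqrt{r\omega}+a/J\big).$$
Let $a\to0$, and then $J\to\infty$. ∎

**Proof of Theorem 2.4.** For a large constant $C_2$, take
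$$\lambda=\max\{1,\tfrac18\ln(A/B)\},\qquad m=\lceil C_2(B+A/\lambda)\rceil.$$
Then $m\ge C_0e^{4\lambda}B$. Moreover, $\rho^s\le C_2^{-s/2}\delta$ and $\tau^2\le C/C_2$. So (2) follows from Lemma 3.2(a) if $s=1$, and from Lemma 3.2(b) otherwise. Apply Proposition 3.1.

Now suppose $\Pi$ is a disjoint union of faces. For each face, let $J$ be the set of indices that vanish on it. Put $t=\min_Jp(J)$, where $p(J)=\sum_{j\in J}p_j$. Then $t\le d(\sqrt p)^2\le2t$. Let $\hat t=\min_J\hat p(J)$, where $\hat p$ is the empirical marginal from $m$ samples. We claim that
$$|\mathbb E\hat t-t|\le Ct/\sqrt m,\qquad\mathbb E(\hat t-t)^2\le Ct/m.$$
For $t>1/4$, this follows from $|\hat t-t|\le\|\hat p-p\|_1$. For $t\le1/4$, let $J$ attain the minimum. Disjointness gives $\hat p(J)+\hat p(J')\ge1$ for every other face $J'$. Thus $\hat t=\hat p(J)$ unless $\hat p(J)>1/2$, an event of probability at most $16t/m$. This proves the claim.

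With $O(1/\epsilon^2)$ samples, $\sum_i\hat t_i$ therefore estimates $S'=\sum_it_i\in[S/2,S]$ within $0.1(S'+\epsilon^2)$, with probability $0.9$. Use the threshold $0.3\epsilon^2$. ∎

**Proof of sufficiency in Theorem 2.3(1) and (2).** Part (2) is contained in Theorem 2.4. For part (1), fix an arbitrarily large $a$. Take $\lambda=\frac1{16}\ln n$ and $m=\lceil1/(\lambda a^2\delta^2)\rceil$. Then $\rho\le a\delta$ and $\tau\to0$. For large $n$, Lemma 3.2(c) gives (2), and $m\ge C_0e^{4\lambda}\sqrt n/\epsilon^2$. Hence $O(n/(a^2\epsilon^2\ln n))$ samples suffice, with an implicit constant independent of $a$. ∎

## 4 Lower Bounds

In Sections 4.1–4.3, we use one constraint $\Pi\in\mathcal C$ in all coordinates and assume that a tester with $m$ samples exists. We take $n$ sufficiently large and $m\ge\sqrt n/\epsilon^2$. The latter is harmless because a tester can ignore samples. Put
$$\rho=\frac1{\sqrt{m\ln n}},\qquad R=\rho\ln n.$$
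The constants in Lemmas 4.1–4.3 and Propositions 4.5–4.6 depend only on $k,\Sigma,\kappa$, so they are uniform over $\mathcal C$. Through Proposition 4.5, every $C$ and $1/c$ is at most $\kappa^{O(1)}$, and the threshold on $n$ is independent of $\kappa$.

### 4.1 From a Tester to an Analytic Function

**Lemma 4.1.** There is a function $G$ that is holomorphic on the complex ball of radius $3R$ around each point of $M$. On these balls, $|G|\le n^{38}\delta^2$. At their real points, $G$ is real and
$$c\,d(x)^2\le G(x)\le C\big(d(x)^2+\delta^2\big).\tag{4}$$

*Proof.* Put $h(p)=d(\sqrt p)^2$, $\bar h=\min\{h,\epsilon^2\}$ and $\Gamma=10^4\kappa^2$. For a function $T$ of $m$ draws from one marginal $p$, write $g(p)=\mathbb E_pT$. By the minimax theorem,
$$\min_{|T|\le500\epsilon^2}\Big[\max_p(\bar h-g)+\max_p(g-\Gamma h)\Big]=\max_{\mu,\mu'}\Big[\int\bar h\,d\mu-\Gamma\int h\,d\mu'-500\epsilon^2\|\mu^{(m)}-\mu'^{(m)}\|_1\Big].$$
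Here $\mu,\mu'$ are probability measures on $\Delta$, and $\mu^{(m)}=\int p^{\otimes m}d\mu(p)$.

We claim that this value is at most $100\delta^2$. Otherwise, there are $\mu,\mu'$ with
$$a:=\int\bar h\,d\mu>100\delta^2,\qquad\int h\,d\mu'\le\frac a\Gamma,\qquad\|\mu^{(m)}-\mu'^{(m)}\|_1\le\frac a{500\epsilon^2}.$$
Let $t=100\delta^2/a$. Define two priors on $P$ as follows. Independently for each $i$, draw $P_i$ from $\mu$ (respectively $\mu'$) with probability $t$. Otherwise set $P_i$ to a fixed point of $\Pi$.

Under the first prior, $\sum_i\bar h(P_i)$ has mean $100\epsilon^2$ and variance at most $100\epsilon^4$. So $S\ge2\epsilon^2$ with probability at least $0.98$. Under the second prior, Markov's inequality gives $S\le\epsilon^2/\kappa^2$ with probability at least $0.99$. The two laws of the samples have total variation distance at most $nta/(1000\epsilon^2)=0.1$. This contradicts the success of the tester and proves the claim.

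Take an optimal $T$ and add the constant $\max_p(\bar h-g)$ to it. We obtain
$$|T|\le1001\epsilon^2,\qquad\bar h\le g\le\Gamma h+100\delta^2.$$
Regard $g$ as the polynomial that is homogeneous of degree $m$ in each block. For $\zeta\in\mathbb C^L$, let $s_b(\zeta)=\sum_{j\text{ in block }b}\zeta_j^2$, and set $p(\zeta)_j=\zeta_j^2/s_b(\zeta)$ for $j$ in block $b$. Define
$$G(\zeta)=g(p(\zeta))+\sum_b(s_b(\zeta)-1)^2.$$
For large $n$ we have $3R\le\epsilon/4$.

For real $x$, let $\tilde x$ be its blockwise normalization. For $z\in M$,
$$|x-z|^2=\sum_b\big((|x^b|-1)^2+|x^b|\,|\tilde x^b-z^b|^2\big).$$
So $d(x)^2$ is comparable to $h(p(x))+\sum_b(s_b(x)-1)^2$ when $d(x)\le3R$. Also $\bar h(p(x))=h(p(x))$ there. This proves (4).

For $\zeta=x+iy$ in one of the complex balls, $|s_b(\zeta)|\ge|x^b|^2-|y^b|^2\ge1/2$. Hence $\|p(\zeta)^b\|_1\le1+4|y^b|^2$, and
$$|G(\zeta)|\le1001\epsilon^2e^{4m|y|^2}+CR^2.$$
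Since $|y|\le3R$, $mR^2=\ln n$ and $\epsilon^2=n\delta^2$, this is at most $n^{38}\delta^2$. ∎

The next lemma converts bounds on the real line into derivative bounds, without losing a logarithm.

**Lemma 4.2.** Let $f$ be holomorphic on the closed disc $|t|\le R$. Suppose $|f|\le n^{40}a$ on the disc, and $|f(t)|\le a(1+|t|/\rho)^4$ for real $t$. Then $|f^{(j)}(0)|\le Ca/\rho^j$ for $j\le3$.

*Proof.* On the upper half-disc, consider the subharmonic function $\ln|f(t)/(1-it/\rho)^4|$. It is at most $\ln(4a)$ on the diameter and at most $\ln a+40\ln n$ on the arc. For $|t|\le\rho$, the harmonic measure of the arc is
$$\frac2\pi\arg\frac{R+t}{R-t}\le\frac C{\ln n}.$$
Thus $|f(t)|\le Ca$ there. Treat the lower half-disc in the same way, and apply Cauchy's estimates on $|t|\le\rho$. ∎

### 4.2 Testability Forces Flatness

Put $\Psi=\nabla G$. Up to an error of order $\delta$, the norm of $\Psi$ measures distance to $M$.

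**Lemma 4.3.** Suppose $\delta\le\rho$. At real points,
$$\|D\Psi\|\le C,\qquad\|D^2\Psi\|\le C/\rho\qquad\text{where }d\le3\rho,\tag{5}$$
$$|\Psi|\le C(\delta+d+d^2/\rho)\qquad\text{where }d\le2R,\tag{6}$$
$$d\le C(|\Psi|+\delta)\qquad\text{where }d\le c\rho.\tag{7}$$

*Proof.* Let $d(x)\le2R$, and let $v$ be a real unit vector. By (4), Lemma 4.2 applies to $t\mapsto G(x+tv)$ with $a=C(d(x)+\rho)^2$. Polarization gives
$$\|D^jG(x)\|\le C(d(x)+\rho)^2/\rho^j\qquad(j\le3).$$
This proves (5), and it proves (6) when $d(x)>\rho$.

If $d(x)\le\rho$ and $\Psi(x)\ne0$, move a distance $t=d(x)+\delta$ in the direction $-\Psi(x)$. Since $G\ge0$, Taylor's theorem gives $0\le G(x)-t|\Psi(x)|+Ct^2$. Together with (4), this proves (6).

For (7), let $z$ be a nearest point to $x$, and put $\phi(t)=G(z+t(x-z))$. The trapezoid rule gives
$$\phi(1)-\phi(0)\le\tfrac12\big(\phi'(0)+\phi'(1)\big)+\sup_{[0,1]}|\phi'''|.$$
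Writing $d=d(x)$ and using (4)–(6), we get
$$cd^2-C\delta^2\le Cd\delta+d|\Psi(x)|+Cd^3/\rho.$$
The last term can be absorbed when $d/\rho$ is a sufficiently small constant. This gives (7). ∎

Next we show that a distance function comparable to the norm of a linear map is close to the distance from a subspace.

**Lemma 4.4.** Let $z\in M$, let $H$ be a symmetric matrix, and let $a\ge1$ and $e>0$. Suppose that for all $|u|\le4r$,
$$d(z+u)\le a(|Hu|+e),\qquad|Hu|\le a(d(z+u)+e).$$
Then $w(z,r,V)\le4a^2e$ for some subspace $V$.

*Proof.* We may assume $e\le r/(2a)$, since otherwise the trivial bound $r$ suffices. Let $V$ be spanned by the eigenvectors of $H$ whose eigenvalues have absolute value at most $1/(4a)$.

Let $v$ be such a unit eigenvector, with eigenvalue $\gamma$. The first hypothesis gives $d(z+2rv)\le r$. So there is a point $z+u\in M$ with $|u-2rv|\le r$. The second hypothesis gives
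$$|\gamma|r\le|\langle Hu,v\rangle|\le ae.$$
Thus $H$ has norm at most $ae/r$ on $V$. We obtain two bounds:

- If $u\in V$ and $|u|\le r$, then $d(z+u)\le2a^2e$.
- If $z+u\in M$ and $|u|\le2r$, then $\operatorname{dist}(u,V)\le4a|Hu|\le4a^2e$.

For $|u|\le r$, apply the first bound to $\operatorname{pr}_Vu$ and the second to a nearest point of $M$ to $z+u$. The triangle inequality gives the claim. ∎

**Proposition 4.5.** For all $z\in M$ and $r>0$,
$$\min_Vw(z,r,V)\le C(\delta+r^2/\rho).$$

*Proof.* If $\delta>\rho$ or $r\ge c\rho$, the trivial bound $r$ suffices. Otherwise, put $H=D\Psi(z)$. By (5) and (6),
$$|\Psi(z+u)-Hu|\le C(\delta+r^2/\rho)\qquad(|u|\le4r).$$
Now (6) and (7) give the hypotheses of Lemma 4.4 with $e=\delta+r^2/\rho$. ∎

**Proof of Theorem 2.5 for singular families.** Suppose $w(r)\ge\beta r$ for all small $r$. Let $C$ be the constant in Proposition 4.5, and take $r=2C\delta/\beta$. The proposition gives $\rho\le4C^2\delta/\beta^2$, that is,
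$$m\ge\frac{\beta^4}{16C^4}\cdot\frac n{\epsilon^2\ln n}.\tag{8}$$
For large $n$, the right side exceeds $\lceil\sqrt n/\epsilon^2\rceil$. So the initial assumption on $m$ does not affect the conclusion. ∎

**Proof of necessity in Theorem 2.3(1).** If $m=o(n/\log n)$, the corresponding parameters satisfy $\rho_n/\delta_n\to\infty$. Fix $a$. For small $r$, choose $n$ with $\delta_n\le r/a\le2\delta_n$. Proposition 4.5 gives $\limsup_{r\to0}w(r)/r\le C/a$. Let $a\to\infty$. ∎

### 4.3 Improvement of Flatness

Proposition 4.5 does not give the right Hölder exponent. To get it, we apply Lemma 4.2 again, now to $\Psi$ along a plane that already approximates $M$.

**Proposition 4.6.** There is a constant $c_0>0$ with the following property. Let $0<\theta\le c_0$ and $\delta\le W\le c_0\theta\rho$. Suppose $z\in M$ and $V$ satisfy
$$\big|d(z+u)-\operatorname{dist}(u,V)\big|\le W(1+|u|/\rho)^2\qquad\text{for all }u.$$
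Then
$$\min_{V'}w(z,\theta\rho/4,V')\le C(\delta+\theta^2W),$$
where $C$ is independent of $\theta$.

*Proof.* Translate $z$ to the origin. Put $r=\theta\rho$, $H=D\Psi(0)$ and $e=\delta+\theta^2W$.

*Derivatives along $V$.* Let $x\in V$ with $|x|\le\rho$, and let $v\in V$ be a unit vector. For real $|t|\le R$, the hypothesis gives $d(x+tv)\le W(2+|t|/\rho)^2$. By (6),
$$|\Psi(x+tv)|\le CW(1+|t|/\rho)^4.$$
For complex $|t|\le R$, Lemma 4.1 and Cauchy's estimate give $|\Psi(x+tv)|\le Cn^{38}\delta^2/R\le n^{40}W$. Applying Lemma 4.2 to each component yields
$$|\partial_v\Psi(x)|\le CW/\rho,\qquad|\partial_v^2\Psi(x)|\le CW/\rho^2.$$

*Linearization.* Write $u=x+y$ with $x\in V$, $y\in V^\perp$ and $|u|\le r$. The preceding bounds and $|\Psi(0)|\le C\delta$ give
$$|Hx|\le C\theta W,\qquad|\Psi(x)-Hx|\le Ce.$$
By (5), $|\Psi(x+y)-\Psi(x)-Hy|\le C\theta|y|$. Hence
$$|\Psi(u)-Hu|\le C(e+\theta|y|).\tag{9}$$

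*The normal directions.* If $y\in V^\perp$ and $|y|=r$, then $d(y)\ge r-4W\ge r/2$. By (7) and (9), $|Hy|\ge cr$ when $c_0$ is small enough. By linearity, $|Hy|\ge c|y|$ on all of $V^\perp$. Thus, for $u=x+y$ as above,
$$|y|\le C|Hy|\le C(|Hu|+\theta W).$$
Substituting in (9), and decreasing $c_0$ if necessary, gives
$$|\Psi(u)-Hu|\le Ce+\tfrac12|Hu|\qquad(|u|\le r).$$
Together with (6) and (7), this verifies the hypotheses of Lemma 4.4 at radius $r/4$. ∎

**Proof of necessity in Theorem 2.3(2).** Suppose that $m=\lceil C_3n^{1/s}/\ln n\rceil$ samples suffice for all large $n$. Then $\delta_n\le C\rho_n^s$, $\rho_n\to0$ and $\rho_{n+1}/\rho_n\to1$. Fix a small $\theta$, to be chosen below. For every sufficiently small $r$, some $\rho=\rho_n$ lies in $[4r/\theta,8r/\theta]$.

Suppose that
$$w(t)\le\Lambda t^s\ \text{ for all }t\ge\rho,\qquad C_s\Lambda\rho^{s-1}\le c_0\theta,\tag{10}$$
where $\Lambda$ is a sufficiently large constant. By Lemma 2.2(a), Proposition 4.6 applies at every point of every lift, with $W=C_s\Lambda\rho^s\ge\delta_n$. It gives
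$$w(r)\le C'\theta^{-s}(\Lambda^{-1}+\theta^2)\,\Lambda r^s,$$
where $C'$ is independent of $\theta$ and $\Lambda$. Since $s<2$, we can choose $\theta\le\min\{c_0,1\}$ with $C'\theta^{2-s}\le1/2$. If also $\Lambda\ge2C'\theta^{-s}$, then (10) implies $w(r)\le\Lambda r^s$.

It remains to start the induction. Choose $\beta>0$ with $C_s\beta(8/\theta)^{s-1}\le c_0\theta$. By Theorem 2.3(1), there is $r_0$ such that $w(t)\le\beta t$ for $t\le r_0$. Put $\Lambda=\beta r_1^{1-s}$, where $r_1<r_0$ is small enough that:

- $\Lambda$ meets the size requirements above;
- $\Lambda r_0^{s-1}\ge1$;
- a suitable $\rho_n$ exists for every $r\le r_1$.

Then $w(t)\le\Lambda t^s$ for all $t\ge r_1$. For $r\le r_1$, the second condition in (10) holds by the choice of $\beta$. Since $\rho\ge2r$, the bound extends successively to $r\ge r_1/2$, $r\ge r_1/4$, and so on. Thus $\mathcal C$ is $s$-smooth. ∎

### 4.4 The Square-Root Lower Bound

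**Completion of the proof of Theorem 2.5.** Choose $\Pi\in\mathcal C$ that is not a disjoint union of faces.

Suppose first that $\Pi$ is a union of faces. Then two of its maximal faces meet. At a lift $z$ of a common point, the rescaled sets $(M-z)/r$ converge to the union of the tangent spaces of the lifted maximal faces through $z$. There are at least two such spaces, and none contains another. Their union is therefore not a subspace. So $\Pi$ is singular, and (8) applies.

Otherwise, the relative interior of some face meets both $\Pi$ and its complement. By connectedness, it contains a point of $\Pi$ that is a limit of points $p\notin\Pi$ in the same relative interior. Take such a $p$ sufficiently close to the limit, and let $q$ be a Euclidean nearest point to $p$ in $\Pi$. Then $\operatorname{supp}p\subseteq\operatorname{supp}q$.

For small $t>0$, both $q_{\pm t}=q\pm t(p-q)$ lie in $\Delta$. The point $q_t$ is at Euclidean distance $t|p-q|$ from $\Pi$, so $d(\sqrt{q_t})\ge t|p-q|/2$.

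We now use the standard random-sign argument [IS03]. Choose $P_i=q_{\pm t}$ with independent uniform signs and $t=C\epsilon/\sqrt n$. Then $S\ge2\epsilon^2$ with probability $1-o(1)$. Put $a_b=d_{\chi^2}(p^b,q^b)<\infty$. Relative to the yes-instance $P_i\equiv q$, the mixture law of $m$ samples satisfies
$$1+\chi^2=\Big(\tfrac12\prod_b(1+t^2a_b)^m+\tfrac12\prod_b(1-t^2a_b)^m\Big)^n\le\cosh\Big(mt^2\sum_ba_b\Big)^n\le e^{Cm^2\epsilon^4/n}.$$
Hence $m=\Omega(\sqrt n/\epsilon^2)$. ∎

**Proof of Theorem 2.3(3).** Theorem 2.4 bounds the limit superior by $1/s^*$, and Theorem 2.5 shows that it is at least $1/2$. If it were less than $1/s^*$, then $O(n^{1/s}/\log n)$ samples would suffice for some $s\in(s^*,2)$. This contradicts part (2). ∎

## 5 Applications

### 5.1 Semialgebraic Constraints

We use two standard facts [BCR98]. First-order definitions preserve semialgebraicity. Also, a nonnegative semialgebraic function of $r>0$ either vanishes near $0$ or equals $(a+o(1))r^s$, with $a>0$ and $s$ rational.

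**Proof of Theorem 2.6.** The function $w$ is semialgebraic, because subspaces can be represented by projection matrices. If $w$ vanishes near $0$, or its exponent is $s=1$ or $s\ge2$, apply Theorems 2.4 and 2.5.

Let $1<s<2$. The upper bound follows from Theorem 2.4. For the lower bound, choose $\Lambda$ with $w(r)\le\Lambda r^s$ for all $r$, and put $W=C_s\Lambda\rho^s$. Either $\delta>W$, or Proposition 4.6 applies for fixed small $\theta$ and large $n$. In the latter case,
$$\tfrac a2(\theta\rho/4)^s\le C(\delta+\theta^2C_s\Lambda\rho^s).$$
For small enough $\theta$, the last term can be absorbed. In both cases $\rho^s=O(\delta)$, which gives $m=\Omega(n^{1/s}/\log n)$.

The characterization of case 1 follows from Lemma 2.2(c). Uniformity gives case 3, and closeness gives case 1 (see Section 5.2).

For case 2, take two Bernoulli marginals with $q=\frac14+|p-\frac12|^s$. The lift consists of four disjoint graphs over the unit circle. They are given by $(\pm\sqrt q,\pm\sqrt{1-q})$, where $q=\frac14+|x_1^2-\frac12|^s$. These graphs are $C^{1,s-1}$ and belong to no higher Hölder class. ∎

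For example, the constraint $p\le q$ falls in case 1 because its lift has a boundary. Independence of two bits lifts to $x_{00}x_{11}=\pm x_{01}x_{10}$. Its two sheets cross where $x_{00}=x_{01}=1/\sqrt2$, so it also falls in case 1.

Identity testing corresponds to the family of all singletons. If $z_j=r$ for a point $z$ of such a lift and $r$ is small, then $z-2re_j$ is in the lift, while the midpoint is at distance $r$ from it. Hence $w(2r)\ge2r/3$, and the family is singular. If the nonzero reference probabilities are bounded below by a constant, then $w$ vanishes near $0$.

### 5.2 Linear Constraints

**Proof of Theorem 2.7.** The map $x\mapsto E(x_j^2)_j$ has Jacobian $2E\operatorname{diag}(x)$. Under the rank condition, this Jacobian is surjective at every point of $M$. So $M$ is a smooth manifold. The constraint is nontrivial, because the only face containing a positive point is $\Delta$. Theorems 2.4 and 2.5 give the first claim.

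If the condition fails at $p$, some nonzero vector $v$ in the row space of $E$ vanishes on the support of $p$. Thus $\sum_iv_iy_i^2=0$ for all $y\in M$. Choose $j$ maximizing $|v_j|$, and a positive point $p^*\in\Pi$. Put
$$z=\sqrt p,\qquad u=\sqrt{(1-t^2)p+t^2p^*}-z,\qquad r=\sqrt{2k}\,t.$$
Then $|u|\le r$, $z_j=0$ and $u_j=t\sqrt{p_j^*}$. Both $z+u$ and $z+u-2u_je_j$ lie in $M$.

Let $V$ be any subspace, and put $\omega=w(z,r,V)$. Both displacements are within $\omega$ of $V$. Hence $\operatorname{dist}(u_je_j,V)\le\omega$, and some $y\in M$ is within $2\omega$ of $z+u_je_j$. The quadratic relation gives
$$y_j^2\le\sum_{i\ne j,\ v_i\ne0}y_i^2\le4\omega^2.$$
So $u_j\le4\omega$. Thus $\Pi$ is singular, and Theorems 2.4 and 2.5 give the second claim. ∎

For closeness, the rank is $|\Sigma|+1$, while a pair of equal point masses has only two nonzero entries. The rank condition therefore fails. It holds for the Bernoulli constraint $p=q+\gamma$ with $0<|\gamma|<1$. For a prescribed mean $\mu\in(-1,1)$ on $\{-1,0,1\}$, it fails exactly when $\mu=0$.

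### 5.3 Other Distances

Each distance from $P$ to the property is minimized over products with $Q_i\in\Pi_i$.

**Corollary 5.1.** For fixed thresholds, the following hold.

(a) Theorem 2.3 and the dependence on $n$ in Theorems 2.6 and 2.7 also hold for $d_{\rm TV}\le\epsilon_1$ versus $d_{\rm TV}>\epsilon_2$, provided $0<\epsilon_1\le\epsilon_2^2/18$ and $0<\epsilon_2\le1/2$.

(b) The same conclusions hold for $d_{\rm KL}\le\epsilon^2/9$ or $d_{\chi^2}\le\epsilon^2/9$ versus $D>\epsilon$, provided all entries of all constraints are at least a fixed $\gamma>0$.

(c) Let $\Pi$ be semialgebraic and equal to the closure of its strictly positive points. Testing $d_{\rm KL}\le\epsilon^2/9$ versus $D>\epsilon$ takes $n^{1-\Omega(1)}$ samples at most if the lift is a $C^1$ manifold. Otherwise it requires $n/(\log n)^{O(1)}$ samples.

*Proof.* We use $d_{\rm H}^2\le d_{\rm TV}\le\sqrt2d_{\rm H}$ and $2d_{\rm H}^2\le d_{\rm KL}\le d_{\chi^2}$. These inequalities transfer all the upper bounds. For the lower bounds, recall that our criteria do not depend on the constants $\epsilon$ and $\kappa$.

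(a) A total variation tester solves the Hellinger problem with $\epsilon=\sqrt{2\epsilon_2}$ and $\kappa=\epsilon/\epsilon_1$.

(b) In each block, $d_{\chi^2}(p,q)\le4|\sqrt p-\sqrt q|^2/\gamma$. So the $\chi^2$ distance to the property is at most $e^{4S/\gamma}-1$. Either tester therefore solves the Hellinger problem for a large constant $\kappa$.

(c) Consider the semialgebraic function
$$r\longmapsto\inf_{p\in\Pi}\ \max\{\min_jq_j:\ q\in\Pi,\ |\sqrt q-\sqrt p|\le r\}.$$
It is positive by compactness, and hence at least $r^C$ for small $r$. We can therefore choose $Q_i\in\Pi$ with entries at least $n^{-C}$ and with $|\sqrt{P_i}-\sqrt{Q_i}|\le d_i+1/n$. The elementary inequality
$$t\ln t-t+1\le C(1+\ln^+t)(\sqrt t-1)^2$$
then gives $d_{\rm KL}(P,Q)\le C(S+1/n)\ln n$.

So a KL-tolerant tester solves the Hellinger problem with $\kappa=O(\sqrt{\ln n})$. If the lift is not a $C^1$ manifold, then $\Pi$ is singular. The constant in (8) is polynomial in $\kappa$, which gives the claim. ∎

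## A Proof of Lemma 2.2

Define a metric on subspaces by
$$\angle(V,V')=\sup_{|u|\le1}\big|\operatorname{dist}(u,V)-\operatorname{dist}(u,V')\big|.$$
The identity $\operatorname{pr}_V-\operatorname{pr}_{V'}=\operatorname{pr}_V\operatorname{pr}_{V'}^\perp-\operatorname{pr}_V^\perp\operatorname{pr}_{V'}$ shows that $\|\operatorname{pr}_V-\operatorname{pr}_{V'}\|\le2\angle(V,V')$.

(a) Let $V_j$ be optimal at $z$ for the radius $2^j\rho$. Comparing $V_j$ and $V_{j+1}$ on the smaller ball gives
$$\angle(V_j,V_{j+1})\le5\Lambda(2^j\rho)^{s-1}.$$
Summing, $\angle(V_0,V_j)\le C_s\Lambda(2^j\rho)^{s-1}$. Given $u$, use the least $j\ge0$ with $2^j\rho\ge|u|$. This proves the claim with $V=V_0$.

(b) Let $V_z$ be a limit point of the subspaces from (a) as $\rho\to0$. Put $t=|z-z'|$. For $|u|\le t$, each of the following quantities differs from the next by $O(\Lambda t^s)$:
$$\operatorname{dist}(u,V_{z'}),\qquad d(z'+u),\qquad\operatorname{dist}(z'-z+u,V_z),\qquad\operatorname{dist}(u,V_z).$$
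Hence $\angle(V_z,V_{z'})=O(\Lambda t^{s-1})$.

(c) A compact $C^{1,s-1}$ manifold is locally a graph over each tangent space, with uniform bounds. Taylor's theorem gives $w(r)=O(r^s)$. For a $C^1$ manifold, uniform continuity of the derivative gives $w(r)=o(r)$.

Conversely, suppose (b) holds. Fix $z\in M$ and a small closed ball $\mathcal B$ around it. Every secant of $M\cap\mathcal B$ makes a small angle with $V_z$. So the map $z'\mapsto\operatorname{pr}_{V_z}(z'-z)$ is injective on $M\cap\mathcal B$, and its inverse is $2$-Lipschitz.

We claim that its image contains a neighborhood of $0$ in $V_z$. Given a small $x\in V_z$, choose $z'\in M\cap\mathcal B$ minimizing the norm of
$$v=x-\operatorname{pr}_{V_z}(z'-z).$$
Then $|v|\le|x|$, so $|z'-z|\le4|x|$ and $z'$ is interior to $\mathcal B$. By (b), $M$ contains points $z'+t\operatorname{pr}_{V_{z'}}v+o(t)$ as $t\to0$. Since $V_{z'}$ is close to $V_z$, these points would decrease $|v|$ unless $v=0$. This proves the claim.

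Thus $M$ is locally the graph of a Lipschitz function over $V_z$. By (b), this function is differentiable, the tangent space of its graph at $z'$ is $V_{z'}$, and its derivative is $(s-1)$-Hölder. Compactness gives finitely many components. ∎
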